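# Recovery of Sparse Signals from Arbitrary Matrices Using Joint Multiple Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse recovery when nothing is assumed about the conditioning of the measurement matrix. Multiple orthogonal least squares (MOLS) chooses $L$ indices per iteration, but scores each of them separately. We show that, for random signals, scoring combinations of $L$ columns jointly can replace the restricted isometry property (RIP) altogether. Let the signal have length $n$, a random support of expected size $K$, and amplitudes drawn from a known distribution on a finite alphabet. Our algorithm, joint multiple selection (JMS), recovers it exactly in time $n^{O(L)}$ from *every* matrix in which any $K^{1+1/L}(L\log n)^{O(1)}$ columns are linearly independent. Taking $L=\log K$ gives $K\,\mathrm{polylog}(n)$ measurements for every matrix in general position, in quasi-polynomial time. We also show that weighted $\ell_1$-minimization over the same $L$-fold combinations cannot improve the exponent $1+1/L$. Under Gaussian noise, JMS attains the corresponding fast prediction rate for every matrix.

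## I. Introduction

Sparse recovery is the task of finding a vector $x\in\mathbb R^n$ with about $K$ nonzero entries from
$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n}. \tag{1}$$
A $K$-sparse solution is unique as soon as any $2K$ columns of $\Phi$ are linearly independent. The standard guarantees for efficient algorithms ask for much more. They require small sets of columns to be well conditioned, usually through a bound on the isometry constants $\delta_k$ [1].

Orthogonal least squares (OLS) [2] repeatedly adds the column that most reduces the residual. Wang and Li [3] introduced MOLS, which adds the $L$ best columns at once. They proved exact recovery for $L>1$ under
$$\delta_{LK}<\frac{\sqrt L}{\sqrt K+2\sqrt L}. \tag{2}$$
Their algorithm selects many incorrect indices. This is harmless, because the final least squares (LS) step only needs the selected columns to be independent. Conditioning is thus needed only for identification, where MOLS scores one column at a time. That step is vulnerable to cancellation: a few correct columns may nearly cancel, so that none of them resembles the residual. This raises the question of what can be gained by spending time $n^{O(L)}$ on scoring $L$ columns jointly.

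In the worst case, the known bounds for greedy selection grow polynomially with a condition number [4], [5], and there is complexity-theoretic evidence that this is unavoidable [6]. Random supports allow better bounds for incoherent matrices [7]. Lattice reduction recovers discrete signals from continuous random matrices, but tolerates only tiny noise [8]. Enlarging the dictionary by sparse combinations of columns handles certain structured ill-conditioned designs [9].

The closest earlier result is due to Chandrasekaran, Meka and Stavropoulos [10]. For any normalized matrix with sparse condition number $\Gamma$ and a random support, they obtain, in polynomial time and with constant probability, mean squared prediction error
$$O\big(\sigma K(K+\sqrt{\log n})\log\log\Gamma/\sqrt m\big).$$
This is small once $m$ exceeds roughly $K^4$. They also show that their preconditioners must set aside $\Omega(K^2)$ columns. Their theorem allows arbitrary amplitudes, but does not address exact recovery.

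This paper makes three contributions.

i) We introduce JMS (Table I). For every matrix and a random signal, it finds $K^{1+1/L}(L\log n)^{O(1)}$ columns whose span contains $y$. Linear independence alone then gives exact recovery. No condition number enters the number of columns or the number of operations.

ii) We construct matrices in general position on which every weighted $\ell_1$ program over combinations of $L$ columns fails when $m\ll K^{1+1/L}$.

iii) Under Gaussian noise we obtain mean squared prediction error $\sigma^2K^{1+1/L}/m$, up to logarithmic factors, for every matrix. This also yields exact recovery of continuous amplitudes, with a number of measurements that is polylogarithmic in the condition number.

Unlike (2) and [10], our guarantees require the amplitude distribution to be known.

**Table I. The JMS Algorithm** (notation in Sections II and III)

| Step | Action |
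|---|---|
| **Input** | $\Phi$, $y$, sparsity $K$, amplitude law $\pi$, selection parameter $L$, failure probability $\eta$. |
| **Initialize** | Insert the random packets of Lemma 2. Set $\nu=\nu^0$ and $U=0$. |
| **Repeat** | |
| Prune | While some live packet has $a_c>\lvert c\rvert R$, set $\nu_c=0$ and recompute (5). |
| Test | Abort if $W>8K$ or $U>64K\ell$. Otherwise leave the loop if $Q<d$. |
| Insert | Insert packets independently with the probabilities (13). |
| Sense | Draw signs $s\in\{\pm1\}^m$ by (8), using the new $y$ and the same $A,\bar y$. |
| Update | Replace $U$ by $U+h^2Q$, and $\nu$ by $\nu'(s)$ from (17). |
| **Output** | The set $\mathcal T$ of indices that occur in an inserted packet, or in a maximal family of live packets with independent vectors $v_c$. An LS estimate $\hat x$ on $\mathcal T$, computed from the original $y$. |

Section II fixes notation and collects lemmas. Section III explains the observation behind the algorithm. Sections IV and V treat noiseless and noisy measurements, and Section VI concludes.

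## II. Preliminaries

### A. Notations

We write $\phi_i$ for the columns of $\Phi$ and $\Phi_{\mathcal T}$ for a column submatrix. The projection onto its span is $P_{\mathcal T}$, and $P^\perp_{\mathcal T}=I-P_{\mathcal T}$. A prime on a matrix or a column vector denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Passing to orthonormal coordinates on the column space, we assume $m\le n$.

The letter $C$ denotes absolute constants, and TV denotes total variation distance. Operations are counted in exact real arithmetic, with elementary functions and uniform random numbers.

Fix an integer $L\ge1$, an alphabet size $G$, and $\eta\in(0,1/2]$. The number of selected columns will be at most
$$D=C\,K\,(K/\eta)^{1/L}\,L^5\log^4(nG/\eta). \tag{3}$$
The algorithm uses the parameters
$$\begin{gathered}\bar n=\lceil nG/\eta\rceil,\quad R=\bar n^{2L},\quad N=\bar n^{12L},\quad \ell=\log N,\quad h=N^{-C_0},\\ \Lambda=(20K/\eta)^{1/L},\quad \alpha=\frac1{256\ell^2},\quad \kappa=\frac{\Lambda}{\alpha^2},\quad d=8\kappa K.\end{gathered} \tag{4}$$
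We write $O^*(h^k)$ for a quantity bounded by $N^Ch^k$, where $C$ does not depend on $C_0$. The absolute constant $C_0$ is chosen so that every $O^*(h)$ term below is at most $1/N$.

We then choose the constant in (3) large, and in particular so that $D\ge8Ld$. If $D\ge n$, we simply select all columns. Hence we may assume that $n>D$, so that $n$ exceeds any given absolute constant.

### B. Definitions and Lemmas

**Definition 1 (Signal model).** Let $1\le K<n$ and $p=K/n$. A $(K,\pi)$-signal has independent entries. Each entry is $0$ with probability $1-p$ and is drawn from $\pi$ otherwise.

Until Section V, $\pi$ is supported on $G$ real numbers.

**Definition 2 (Packets).** An *atom* is a pair $(i,\xi)$ consisting of an index and a letter of the alphabet. A *packet* $c$ is a multiset of atoms with size $1\le|c|\le L$. The vector $x_c$ is obtained by adding $\xi$ to coordinate $i$ for each of its atoms, and $v_c=\Phi x_c$. To *insert* $c$ is to replace $y$ by $y+v_c$. The *hidden vector*, which starts as $x$, then increases by $x_c$.

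There are at most $\bar n^L$ packets. The state of JMS is a family of intensities $\nu_c\ge0$, and $c$ is *live* if $\nu_c>0$. Let $\Pi_\nu$ be the law of independent counts $X_c\sim\mathrm{Poisson}(\nu_c)$. Let $\mathcal P_\nu$ be the law of $x_X=\sum_cX_cx_c$. The obvious coupling gives
$$\mathrm{TV}(\mathcal P_\nu,\mathcal P_{\tilde\nu})\le\sum_c|\nu_c-\tilde\nu_c|.$$

MOLS measures columns after projecting out the selected ones. JMS uses a soft version of this projection. With weights $\omega_c=\Lambda^{|c|-1}$, put
$$M=\sum_c\omega_c\nu_cv_cv_c',\qquad u_c=Av_c,\qquad a_c=\sup_{u'Mu\le1}\langle u,v_c\rangle, \tag{5}$$
where $A$ is a square matrix with $A'A=M^\dagger$. For $L=1$ this is the form of covariance used in sparse Bayesian learning [11].

We have $a_c=\|u_c\|$ when $v_c$ lies in the range of $M$, and $a_c=\infty$ otherwise. The number $a_c$ is subadditive under unions of packets. It cannot decrease when an intensity is set to zero. Since $AMA'$ is a projection,
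$$\sum_c\omega_c\nu_c\langle u_c,u\rangle^2\le\|u\|^2\quad\text{for all }u. \tag{6}$$
In particular $\nu_ca_c^2\le1$ for live $c$. We also set
$$W=\sum_c\omega_c\nu_c,\quad Q=\sum_{c\text{ live}}\omega_c\nu_ca_c^2=\operatorname{rank}M,\quad \bar y=\sum_c\nu_cv_c,\quad z=A(y-\bar y). \tag{7}$$

**Lemma 1 (Mecke equation [12, Ch. 4]).** View $X\sim\Pi_\nu$ as a set of points, with copies distinguished. Whenever the sums converge absolutely,
$$\mathbb E\sum_{B\subseteq X}g(B,X-B)=\sum_{j\ge0}\frac1{j!}\sum_{b_1,\dots,b_j}\nu_{b_1}\cdots\nu_{b_j}\,\mathbb E\,g(\{b_1,\dots,b_j\},X).$$

**Lemma 2.** One can insert an independent Poisson family of packets, of mean size at most $K$, so that the law of the hidden vector is within $3K\Lambda^{-L}$ in TV of $\mathcal P_{\nu^0}$. The state $\nu^0$ is explicit and has $W\le2K$.

Lemma 2 uses the signed Lévy–Khintchine representation of a law with an atom of mass above $1/2$ (see [13]). It is proved in Appendix A.

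**Lemma 3 (Guruswami and Sinop [14]).** Given a matrix $Y$ and an integer $k$, one can find in polynomial time at most $2k$ columns with the following property. If $P^\perp$ projects onto the orthogonal complement of their span, then $\|P^\perp Y\|_F^2$ is at most twice the sum of the eigenvalues of $YY'$ after the $k$ largest.

## III. Observation

JMS maintains a single invariant: *given the states visited so far, the hidden vector has law $\mathcal P_\nu$.* It drives most intensities to zero, until the live packets span fewer than $d$ dimensions.

To make progress, the algorithm consults $y$ through independent noisy signs,
$$\mathbb P(s_j=1\mid y)=\tfrac12\big(1+\chi(hz_j)\big), \tag{8}$$
where $\chi$ clips to $[-\frac12,\frac12]$. This is a discrete form of Eldan's stochastic localization [15], viewed as a noisy observation process [16]. The trade between entropy and covariance that we use also comes from that method [17]. Measure decompositions have been applied to sparse regression in [18].

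To second order, the log-likelihood of $s$ is a constant plus $h\langle s,z\rangle-\frac{h^2}2\|z\|^2$. Terms that are linear in the counts $X_c$ only rescale the intensities. What remains is $-\frac{h^2}2\Xi(X)$, where
$$\Xi(X)=\|z\|^2-\sum_cX_ca_c^2 .$$
This term couples all pairs of packets and destroys the invariant.

Our observation is that the algorithm can cancel it in advance, by modifying $y$. Let $X\sim\Pi_\nu$, so that $z=\sum_c(X_c-\nu_c)u_c$. Lemma 1, applied to single points, gives for bounded $g$
$$\mathbb E[\Xi(X)g(x_X)]=\sum_c\nu_c\,\mathbb E\big[\langle u_c,z\rangle\big(g(x_X+x_c)-g(x_X)\big)\big]. \tag{9}$$
The right side is the effect of inserting $c$ at rate $\nu_c\langle u_c,z\rangle$. This rate is a correlation with the residual, so it can be computed from $y$.

The rate may be negative. Adding a constant to it repairs the sign and merely increases $\nu_c$. However, the constant would have to be too large when $c$ can nearly cancel packets that are present. Joint selection deals with this case.

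For a live packet $c$, define a threshold and a set of *strong partners* by
$$\theta_c=\alpha(a_c^2+\kappa),\qquad \mathcal S_c=\{b\text{ live}:|\langle u_c,u_b\rangle|>\theta_c\}. \tag{10}$$
Then $\theta_c\ge\Lambda/\alpha$ and $\theta_c\ge2\sqrt\Lambda\,a_c$. By (6),
$$\mu_c:=\sum_{b\in\mathcal S_c}\Lambda^{|b|}\nu_b\le\frac{\Lambda a_c^2}{\theta_c^2}\le\frac14. \tag{11}$$

A *star* $(c,B)$ consists of a live packet $c$ and a tuple $B=(b_1,\dots,b_j)\in\mathcal S_c^j$, with $j\ge0$. We write $|B|$, $x_B$ and $u_B$ for the corresponding sums over the tuple. The star is *admissible* if $|c|+|B|\le L$. Its weight, joint score and score bound are
$$\begin{aligned}w&=\nu_c\nu_{b_1}\cdots\nu_{b_j}/j!,\\ f(z)&=\sum_{J\subseteq\{1,\dots,j\}}(-1)^{|J|}\psi_c\Big(\Big\langle u_c,\,z+\sum_{i\in J}u_{b_i}\Big\rangle\Big)+\mathbf 1_{\{j=1\}}\langle u_c,u_B\rangle,\\ F&=2^j\ell\theta_c+\mathbf 1_{\{j=1\}}|\langle u_c,u_B\rangle|,\end{aligned} \tag{12}$$
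where $\psi_c$ clips to $[-\ell\theta_c,\ell\theta_c]$. Thus $|f|\le F$.

For each admissible star, the Insert step inserts
$$\begin{aligned}&\text{the union of $c$ and $B$}&&\text{with probability }h^2w\big(F+f(z)/2\big),\\&\text{the union of $B$, if $j\ge1$,}&&\text{with probability }h^2w\big(F-f(z)/2\big).\end{aligned} \tag{13}$$
There are at most $(2nG)^L$ admissible stars. After Prune and Test we have $a_c\le LR$ for live $c$ and $W\le8K$, so these probabilities sum to $O^*(h^2)$. Let $\beta_b$ be the sum of $wF$ over all insertions in (13) that produce the packet $b$. It does not depend on $y$.

The next proposition says that these insertions reproduce (9) and that they are cheap.

**Proposition 1.** Let $X\sim\Pi_\nu$ and $|g|\le1$. Then
$$\Big|\mathbb E[\Xi\,g(x_X)]-\sum_{\text{admissible}}w\,\mathbb E\big[f(z)\big(g(x_X+x_B+x_c)-g(x_X+x_B)\big)\big]\Big|\le2\varepsilon(\nu), \tag{14}$$
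where
$$\varepsilon(\nu)=5\ell\alpha\Lambda^{-L}Q+\frac6N\sum_{c\text{ live}}\nu_c\theta_c. \tag{15}$$
Moreover,
$$\sum_b\omega_b\beta_b\le\ell\alpha\,(11Q+\kappa W). \tag{16}$$

*Proof.* See Appendix B. ∎

## IV. Exact Sparse Recovery with JMS

### A. Main Results

**Theorem 1.** Let $\Phi$ be any real matrix, let $x$ be a $(K,\pi)$-signal on an alphabet of size $G$, and let $y=\Phi x$. JMS uses an expected number of $(nG/\eta)^{O(L)}$ operations. With probability at least $1-\eta$, its output satisfies
$$|\mathcal T\cup\operatorname{supp}x|\le D\qquad\text{and}\qquad y\in\operatorname{span}(\Phi_{\mathcal T}),$$
with $D$ as in (3). On this event $\hat x=x$, provided that every set of at most $D$ columns of $\Phi$ is linearly independent.

The last hypothesis says only that $\delta_D<1$ for some scalar multiple of $\Phi$. Suppose that $\Phi$ is in general position, meaning that any $m$ of its columns are independent. For fixed $\eta$ and $G\le n^{O(1)}$, we obtain the following hierarchy.

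| Selection parameter | Sufficient $m$ | Operations |
|---|---|---|
| $L=1$ | $O(K^2\log^4n)$ | $n^{O(1)}$ |
| $L$ fixed | $O(K^{1+1/L}\log^4n)$ | $n^{O(L)}$ |
| $L=\lceil\log(K/\eta)\rceil$ | $O(K\log^9n)$ | $n^{O(\log 2K)}$ |

The theorem also covers a uniformly random support of exactly $K$ indices. For integer $K$, the value $K$ is the mode of $\mathrm{Bin}(n,K/n)$, so by Markov's inequality it has probability at least $1/(4K)$. It suffices to replace $\eta$ by $\eta/(4K)$.

The exponent $1+1/L$ marks the point at which cancellations among $L+1$ columns can appear in a random signal. The natural convex decoder on packets cannot pass this point. Given costs $\lambda_c>0$, this decoder solves
$$\min\sum_c\lambda_c\rho_c\quad\text{subject to}\quad\sum_c\rho_cv_c=y,\quad\rho\ge0.$$
We say that it *recovers* $x$ if every minimizer has $\sum_c\rho_cx_c=x$. For $L=1$ this is weighted basis pursuit.

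**Theorem 2.** Fix $L$, and let $\pi$ be uniform on $\{\pm1\}$. For every $m$ there is a matrix in general position, with $n=4L(L+1)m$ columns, that has the following property. Suppose that $K\le m/2$ and $K^{1+1/L}/m\to\infty$. Then, for any costs chosen independently of $y$, the decoder fails to recover a $(K,\pi)$-signal with probability at least $1/3-o(1)$.

The proof is in Appendix E. Theorem 2 concerns this family of decoders and is not a lower bound for all algorithms.

### B. Proof of Theorem 1

We first establish the invariant, then show that an iteration preserves it, and finally add up the errors.

*1) Initialization.* By Lemma 2, the invariant holds at the start up to an error of $3K\Lambda^{-L}$ in TV.

*2) The general iteration.* Define the updated state by
$$\nu^+=\nu+h^2\beta,\qquad \nu'_c(s)=\nu^+_c\prod_{j=1}^m(1+hs_ju_{c,j}). \tag{17}$$
Every packet with $\nu^+_c>0$ is a union of live packets, so $\|u_c\|=a_c\le LR$.

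**Proposition 2.** Let $\nu$ be a pruned state with $W\le8K$, and let the hidden vector have law $\mathcal P_\nu$. There is a distribution $q_\nu(s)=2^{-m}(1+O^*(h^2))$ with the following property. After Insert and Sense, the joint law of $s$ and the hidden vector is within $h^2\varepsilon(\nu)+O^*(h^3)$ in TV of $q_\nu(s)\,\mathcal P_{\nu'(s)}$.

*Proof.* See Appendix C. ∎

Pruning costs at most the deleted intensity in TV. We claim that if $a_c>|c|R$ at some moment of a Prune step, then $\nu_c=0$ from the end of that step onward.

We use induction on $|c|$. Since $a_c$ cannot decrease during the step, $\nu_c=0$ at its end. To become live again, $c$ must be a union of two or more live packets. By subadditivity, every such decomposition contains a part $b$ that had $a_b>|b|R$ at the same moment as $c$. By induction that part is never live again, which proves the claim.

Hence each packet is deleted at most once. At that time $\nu_c\le a_c^{-2}\le R^{-2}$. The total deleted intensity is therefore at most $\bar n^LR^{-2}\le\bar n^{-2}$.

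*3) Overall error.* Consider the *ideal process*. It follows the same rules for $\nu$ and $U$, but draws $s$ from $q_\nu$. When it stops, it draws the hidden vector from $\mathcal P_\nu$.

In both the real and the ideal process, every completed iteration has $\kappa W\le d\le Q$. The Test step therefore guarantees
$$\sum_{\text{iterations}}h^2Q\le65K\ell,\qquad\sum_{\text{iterations}}h^2\le\frac{9\ell}{\kappa}<1. \tag{18}$$
Each iteration takes $N^{O(1)}$ operations, so the operation count follows.

Replace the real steps by ideal ones, one at a time, starting with the first. Applying a common transition rule does not increase TV. Hence the joint laws of the final state and hidden vector in the two processes differ by at most
$$3K\Lambda^{-L}+\bar n^{-2}+\mathbb E_{\text{ideal}}\sum_{\text{iterations}}\big(h^2\varepsilon(\nu)+O^*(h^3)\big).$$
We have $\sum_c\nu_c\theta_c\le2\alpha Q$. By (15) and (18), the last display is at most
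$$5K\Lambda^{-L}+O(\bar n^{-2})=\eta/4+O(\bar n^{-2}). \tag{19}$$

By Proposition 3 below, the ideal process aborts with probability at most $N^{-2}$. Otherwise it ends with $\operatorname{rank}M<d$, and the image of its hidden vector lies in the range of $M$. By (19), the same holds for JMS except with probability $\eta/4+O(\bar n^{-2})$. Subtracting the inserted packets shows that the original $y$ lies in $\operatorname{span}(\Phi_{\mathcal T})$.

It remains to count indices. By (16) and (18), the probabilities (13) over a whole run sum to at most
$$\tfrac32\,\ell\alpha\cdot12\cdot65K\ell\le5K.$$
The initial insertions are Poisson with mean at most $K$. By the exponential Markov inequality, more than $d$ packets are inserted with probability at most $e^{12K-d}$. The same bound holds for the event $|\operatorname{supp}x|>d$. Outside these events, $|\mathcal T\cup\operatorname{supp}x|\le3Ld\le D$.

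The total failure probability is below $\eta$. Finally, $\hat x-x$ is a null vector of $\Phi$ with at most $D$ nonzero entries, so it vanishes under the independence hypothesis. ∎

### C. Convergence Rate

We measure progress by a weighted entropy,
$$H(\nu)=\sum_c\omega_c\,\vartheta(\nu_c),\qquad\vartheta(t)=t\log\frac{N^2}{t+1/N}.$$
All intensities stay below $N/2$, so $\ell W\le H\le3\ell W$. Sensing lowers $H$ at a rate proportional to $Q$, and insertion restores only part of the loss.

**Proposition 3.** In the ideal process, $\exp(H+U/8)$, evaluated at successive Test steps, is a supermartingale. The process aborts with probability at most $e^{-2K\ell}$.

*Proof.* The first statement is proved in Appendix D. Initially $H\le6K\ell$, whereas an abort forces $H+U/8>8K\ell$. The maximal inequality gives the second statement. ∎

## V. Sparse Recovery with JMS under Noise

### A. Main Results

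We now observe
$$y=\Phi x+e,\qquad e\sim\mathcal N(0,\sigma^2I), \tag{20}$$
where $e$ is independent of $x$ and $\sigma$ is known. The law $\pi$ may be continuous, provided that its distribution function can be evaluated. In this section $G\ge1$ bounds the signal-to-noise ratio: we assume $|\xi|\,\|\phi_i\|\le G\sigma$ for all $i$ and all $\xi$ in the support of $\pi$.

**Theorem 3.** Let $\Phi$ be any matrix and let $x$ be a $(K,\pi)$-signal, observed as in (20). A variant of JMS uses an expected number of $(nG/\eta)^{O(L)}$ operations. With probability at least $1-\eta$, it returns a set $\mathcal T$ and an LS estimate $\hat x$ on $\mathcal T$ such that
$$|\mathcal T\cup\operatorname{supp}x|\le D,\qquad\|\Phi(\hat x-x)\|^2\le C\sigma^2D\,(\log n+1/\eta).$$

For fixed $\eta$ and $L\approx\log K$, this is within polylogarithmic factors of the bound $O(\sigma^2K\log n)$ for exhaustive search. The theorem also gives exact recovery of continuous amplitudes from badly conditioned matrices.

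**Corollary 1.** Let $\Gamma\ge1$, and define $D$ by (3) with $G=(n\Gamma)^3/\eta$. Suppose that $\|\phi_i\|\le1$ for all $i$, that $\|\Phi u\|\ge\|u\|/\Gamma$ for all $D$-sparse $u$, and that $1/\Gamma\le|\xi|\le1$ under $\pi$. Then a $(K,\pi)$-signal is recovered exactly from $y=\Phi x$ with probability at least $1-\eta$, in an expected number of $(n\Gamma/\eta)^{O(L)}$ operations.

*Proof.* Add Gaussian noise with $\sigma=1/G$ and apply Theorem 3. Its error bound is below $\Gamma^{-4}$. If $\mathcal T$ missed a support index, the error would be at least $\Gamma^{-4}$. So $\mathcal T$ contains the support, and LS on the noiseless data returns $x$. ∎

After rescaling and truncating the tails, the corollary applies to Gaussian amplitudes.

### B. Proof of Theorem 3

We represent the noise by many small packets, so that the noiseless analysis still applies.

*1) A discrete model.* Let $n_0=\lceil nG/\eta\rceil$. Round the amplitudes toward zero on a grid of spacing $\sigma/(n_0^3\max_i\|\phi_i\|)$. This gives a signal $\tilde x$ with $\|\Phi(x-\tilde x)\|\le\sigma n_0^{-2}$, on an alphabet of at most $3Gn_0^3$ letters. We use this alphabet size in (4), which changes $D$ only by a constant factor.

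Let $N_0=\bar n^{8L}$. Replace $\Phi$ by $[\Phi\ I]$, so that the hidden vector includes the noise. Add $2m$ *noise packets*, whose vectors are $\pm\sigma/\sqrt{2N_0}$ times the coordinate vectors. Each has size and weight $1$ and initial intensity $N_0$. They count in $M$ and $\bar y$, but not in $W$, $Q$, $H$ or $\mathcal T$.

Let $\tilde e$ be their Poisson sum. Each coordinate of $\tilde e/\sigma$ is a standardized sum of $N_0$ independent copies of a fixed variable. By the $L^1$ Berry–Esseen theorem [19], its Wasserstein distance from a standard Gaussian is at most $C/\sqrt{N_0}$. So we can couple $\tilde e$ with $e$ such that the discrepancy $r=y-(\Phi\tilde x+\tilde e)$ satisfies
$$\mathbb E\|r\|\le C\sigma n_0^{-2}. \tag{21}$$

*2) The iterations.* Run JMS on $\Phi\tilde x+\tilde e$, aborting also if a noise intensity leaves $[N_0/2,2N_0]$. Let $M_0$ be the contribution of the ordinary packets to $M$. Until an abort,
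$$M_0+\tfrac12\sigma^2I\preceq M\preceq M_0+2\sigma^2I,\qquad Q=\operatorname{tr}(M^{-1}M_0). \tag{22}$$

A noise packet has $a_c^2\le2/N_0$, so it is never pruned. For every live $b$ it satisfies $|\langle u_c,u_b\rangle|\le LR\sqrt{2/N_0}\le1$. Hence it has no strong partner and is not a strong partner of any packet. Its only star has $B$ empty, and $\beta_c=\ell\theta_c\nu_c$.

Propositions 1–3 therefore hold with the same proofs, with (16) summed over ordinary packets. The last sum in (15) now includes the noise packets. This adds $O(mN_0/N)=O(\bar n^{-3})$ to (19).

We bound the probability of the new abort in the ideal process. For a noise packet, the increment of $\log\nu_c$ has conditional mean $h^2(\ell\theta_c-a_c^2/2)+O^*(h^3)$ and conditional variance $h^2a_c^2+O^*(h^3)$. By (18), the absolute values of the means sum to less than $0.1$, and the variances sum to at most $1/N_0$. Doob's inequality and a union bound show that this abort has probability at most $8m/N_0$.

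*3) The output.* Suppose the loop ends with $Q<d$. By (22), the eigenvalues $\lambda_j$ of $M_0$ satisfy
$$\sum_j\frac{\lambda_j}{\lambda_j+2\sigma^2}<d.$$
So fewer than $2d$ of them exceed $2\sigma^2$, and the others sum to at most $4\sigma^2d$. Apply Lemma 3 with $k=\lceil2d\rceil$ to the ordinary columns $\sqrt{\omega_c\nu_c}\,v_c$. We obtain at most $5d$ packets whose span satisfies $\operatorname{tr}(P^\perp M_0)\le8\sigma^2d$.

Draw an independent sample $\tilde X\sim\Pi_\nu$ of ordinary packets. Let $\mathcal T$ consist of the indices in the chosen packets, in $\tilde X$, and in the inserted ordinary packets. As before, $|\mathcal T\cup\operatorname{supp}x|\le8Ld$ except with probability $O(e^{-d/2})$.

In the ideal process, the signal part of the hidden vector is $x_X$, with $X$ another sample of ordinary packets. The vector $\Phi(x_X-x_{\tilde X})$ has mean zero and covariance at most $2M_0$. Hence
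$$\mathbb E\|P^\perp\Phi(x_X-x_{\tilde X})\|^2\le16\sigma^2d.$$
Apply Markov's inequality, transfer to the real process by (19), and subtract the inserted packets. Except with probability $\eta/2+O(\bar n^{-2})$,
$$\|P^\perp_{\mathcal T}\Phi\tilde x\|^2\le64\sigma^2d/\eta. \tag{23}$$

*4) Overall error.* We return to the actual data with the following stability bound.

**Proposition 4.** For fixed $y$ and $r$, the laws of $\mathcal T$ on the inputs $y$ and $y+r$ differ by at most $C\|r\|/\sigma$ in TV.

*Proof.* See Appendix F. ∎

By (21), both (23) and the size bound hold for the input (20), except with probability $\eta/2+O(n_0^{-2})$. For the LS estimate,
$$\|\Phi(\hat x-x)\|^2=\|P^\perp_{\mathcal T}\Phi x\|^2+\|P_{\mathcal T}e\|^2.$$
The first term is $O(\sigma^2d/\eta)$. For the second, take a chi-square tail bound and a union bound over all sets of at most $D$ columns. They show that it is at most $C\sigma^2D\log n$, except with probability $e^{-D}$. ∎

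## VI. Conclusion

For random signals with a known amplitude law, joint selection removes the conditioning assumption from sparse recovery. Scoring $L$ columns at a time recovers finite-alphabet signals from about $K^{1+1/L}$ measurements for every matrix in general position. With $L\approx\log K$, every such matrix comes within a polylogarithmic factor of the Gaussian measurement bound.

JMS is a theoretical algorithm, and we have not optimized the exponent in its running time. We do not know whether $K\,\mathrm{polylog}(n)$ measurements suffice in polynomial time, or whether the same hierarchy holds for amplitudes chosen adversarially.

## Appendix A: Proof of Lemma 2

Let $\tilde p=p/(1-p)$. Since $n>d$, we have $\Lambda\tilde p\le1/100$. Let $\hat\pi$ be the characteristic function of $\pi$. The characteristic function of $x_i$ is
$$\frac{1+\tilde p\hat\pi}{1+\tilde p}=\exp\sum_{j\ge1}\frac{(-1)^{j+1}\tilde p^j}{j}\,(\hat\pi^j-1).$$
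For each $i$ and $j$, consider a Poisson family, with mean size $\tilde p^j/j$, of multisets of $j$ atoms with index $i$ and independent amplitudes from $\pi$. The display shows that $x$ plus all families with even $j$ has the same law as the sum of all families with odd $j$.

Insert the even families with $j\le L$, and let $\nu^0$ be the intensity of the odd families with $j\le L$. The omitted families have total mean size at most $n\sum_{j>L}\tilde p^j\le3K\Lambda^{-L}$. The mean number of insertions is at most $n\tilde p^2\le K$. Finally,
$$W\le n\tilde p\sum_{j\ge1}(\Lambda\tilde p)^{j-1}\le2K.\qquad∎$$

## Appendix B: Proof of Proposition 1

*1) Proof of (16).* Fix $c$, and sum over all its stars with $j\ge1$, admissible or not:
$$\sum_B\Lambda^{|c|+|B|-1}wF=\omega_c\nu_c\Big[\ell\theta_c(e^{2\mu_c}-1)+\sum_{b\in\mathcal S_c}\Lambda^{|b|}\nu_b|\langle u_c,u_b\rangle|\Big].$$
By (11), $e^{2\mu_c}-1\le4\mu_c\le4\Lambda a_c^2/\theta_c^2$. By (6) and (10), the last sum is at most $\Lambda a_c^2/\theta_c$. Since $\Lambda/\theta_c\le\alpha$, summing over $c$ gives
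$$\sum_{\text{stars},\ j\ge1}\Lambda^{|c|+|B|-1}wF\le5\ell\alpha Q. \tag{24}$$
An admissible star with $j\ge1$ contributes to two packets, each of weight at most $\Lambda^{|c|+|B|-1}$. The stars with $j=0$ contribute $\sum_c\omega_c\nu_c\ell\theta_c=\ell\alpha(Q+\kappa W)$. This proves (16).

*2) Proof of (14).* Fix $c$. Let $Y$ be the set of points of $X$ that lie in $\mathcal S_c$, and put
$$\zeta=\langle u_c,z-u_Y\rangle=\sum_{b\notin\mathcal S_c}(X_b-\nu_b)\langle u_c,u_b\rangle-\sum_{b\in\mathcal S_c}\nu_b\langle u_c,u_b\rangle.$$
Use $e^t-1-t\le t^2$ for $|t|\le1$ in the first sum, and $|t|\le t^2$ for $|t|>1$ in the second. With (6), this gives
$$\log\mathbb Ee^{\pm\zeta/\theta_c}\le\theta_c^{-2}\sum_b\nu_b\langle u_c,u_b\rangle^2\le a_c^2/\theta_c^2\le1.$$
Consequently
$$\mathbb E|\zeta-\psi_c(\zeta)|\le\theta_ce^{-\ell}\,\mathbb Ee^{|\zeta|/\theta_c}\le6\theta_c/N. \tag{25}$$

Inclusion–exclusion on the subsets of $Y$ gives
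$$\psi_c(\zeta)=\sum_{B\subseteq Y}\sum_{J\subseteq B}(-1)^{\#J}\psi_c\big(\langle u_c,z-u_B+u_J\rangle\big).$$
Write $f_{c,B}$ for the score in (12), which is symmetric in the entries of $B$. Adding $\langle u_c,u_Y\rangle$ to both sides, we obtain
$$\sum_{B\subseteq Y}f_{c,B}(z-u_B)=\langle u_c,z\rangle-\big(\zeta-\psi_c(\zeta)\big).$$

Multiply this identity by $\nu_c\big(g(x_X+x_c)-g(x_X)\big)$, take expectations, and sum over $c$. By Lemma 1, the left side becomes the sum in (14), taken over all stars. By (9) and (25), the right side is within $\frac{12}N\sum_c\nu_c\theta_c$ of $\mathbb E[\Xi\,g(x_X)]$.

An inadmissible star has $j\ge1$ and $|c|+|B|-1\ge L$. By (24), removing these stars changes the sum by at most $10\ell\alpha\Lambda^{-L}Q$. This proves (14). ∎

## Appendix C: Proof of Proposition 2

*1) Insertion.* Let $|g|\le1$, and let $x^+$ be the hidden vector after Insert. Two or more insertions occur with probability $O^*(h^4)$. By (13),
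$$\begin{aligned}\mathbb Eg(x^+)={}&\mathbb Eg(x_X)+h^2\sum_b\beta_b\,\mathbb E[g(x_X+x_b)-g(x_X)]\\&+\frac{h^2}2\sum_{\text{admissible}}w\,\mathbb E\big[f(z)\big(g(x_X+x_B+x_c)-g(x_X+x_B)\big)\big]+O^*(h^4).\end{aligned}$$

A sample from $\Pi_{\nu^+}$ is a sample from $\Pi_\nu$ plus an independent sample from $\Pi_{h^2\beta}$. So the two terms on the right of the first line sum to $\mathbb E_{\nu^+}g(x_X)+O^*(h^4)$. Likewise $\mathbb E_{\nu^+}[\Xi g]=\mathbb E_\nu[\Xi g]+O^*(h^2)$, where $z=\sum_cX_cu_c-A\bar y$ keeps its old centering. By (14),
$$\Big|\mathbb Eg(x^+)-\mathbb E_{\nu^+}\big[(1+\tfrac{h^2}2\Xi)\,g(x_X)\big]\Big|\le h^2\varepsilon(\nu)+O^*(h^4).$$

*2) Sensing.* Let $p(s\mid X)$ be the law (8) at $y=\Phi x_X$. Apply the last bound to the conditional expectation, given the hidden vector, of a bounded function of that vector and $s$. It then remains to compare the signed measure
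$$\Pi_{\nu^+}(X)\,\big(1+\tfrac{h^2}2\Xi(X)\big)\,p(s\mid X) \tag{26}$$
with $q_\nu(s)\Pi_{\nu'(s)}(X)$.

The total intensity of $\nu^+$, and of each $\nu'(s)$, is at most $N$. So configurations with more than $N^2$ points contribute $O^*(h^3)$ in absolute value to either measure. On the other configurations, $\|z\|$ and $|\Xi|$ are at most $N^C$, and the clip in (8) is inactive. Taylor expansion, with $s_j^2=1$, gives
$$\begin{aligned}\log\big[2^mp(s\mid X)(1+\tfrac{h^2}2\Xi)\big]&=h\langle s,z\rangle-\tfrac{h^2}2\|z\|^2+\tfrac{h^2}2\Xi+O^*(h^3)\\&=\sum_cX_c\big(h\langle s,u_c\rangle-\tfrac{h^2}2a_c^2\big)-h\langle s,A\bar y\rangle+O^*(h^3)\\&=\sum_cX_c\log\frac{\nu'_c(s)}{\nu_c^+}-h\langle s,A\bar y\rangle+O^*(h^3).\end{aligned}$$
Thus (26) equals $\tilde q(s)\,\Pi_{\nu'(s)}(X)\,(1+O^*(h^3))$, where
$$\tilde q(s)=2^{-m}\exp\Big(\sum_c\big(\nu'_c(s)-\nu_c^+\big)-h\langle s,A\bar y\rangle\Big)=2^{-m}\big(1+O^*(h^2)\big).$$
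Here the first-order terms cancel because $\sum_c\nu_cu_c=A\bar y$. By (9), $\mathbb E_\nu\Xi=0$, so (26) has total mass $1+O^*(h^4)$. Hence $\sum_s\tilde q(s)=1+O^*(h^3)$, and normalizing $\tilde q$ gives $q_\nu$. ∎

## Appendix D: Proof of Proposition 3

On $[0,N/2]$, the derivatives of $\vartheta$ satisfy
$$0\le\vartheta'\le3\ell,\qquad t^2\vartheta''(t)\le-(t-1/N),\qquad|\vartheta''|+|\vartheta'''|\le5N^2.$$
By (16) and the choice of $\alpha$,
$$H(\nu^+)-H(\nu)\le3\ell^2\alpha h^2(11Q+\kappa W)\le h^2\big(Q/4+\kappa W/64\big).$$

Write $\nu'_c(s)=\nu_c^+(1+\Delta_c)$. For uniform signs, $\Delta_c$ has mean zero and second moment $h^2a_c^2+O^*(h^4)$. Also $\Delta_c=O^*(h)$. Under $q_\nu$ we therefore have
$$\mathbb E\Delta_c=O^*(h^3),\qquad\mathbb E\Delta_c^2=h^2a_c^2+O^*(h^3).$$
Taylor's formula gives
$$\mathbb EH(\nu'(s))-H(\nu^+)\le-\frac{h^2}2\sum_{\nu_c^+>0}\omega_c\Big(\nu_c^+-\frac1N\Big)a_c^2+O^*(h^3)\le h^2\Big(1-\frac Q2\Big).$$
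The last step uses $\sum_{\nu_c^+>0}\omega_ca_c^2\le\Lambda^L\bar n^LL^2R^2\le N$.

Let $\Delta H=H(\nu'(s))-H(\nu)$. Then $\Delta H=h\langle s,u\rangle+O^*(h^2)$, with $u=\sum_c\omega_c\nu_c\vartheta'(\nu_c)u_c$. By (6) and the Cauchy–Schwarz inequality, $\|u\|^2\le9\ell^2W\le\kappa W/64$. Hence
$$\mathbb E(\Delta H)^2\le h^2(1+\kappa W/64).$$
Since $|\Delta H|\le1$, $\kappa W\le Q$ and $Q\ge d\ge22$,
$$\mathbb Ee^{\Delta H}\le1+\mathbb E\Delta H+\mathbb E(\Delta H)^2\le1+h^2\Big(2-\frac Q4+\frac Q{32}\Big)\le e^{-h^2Q/8}.$$
The next Prune step can only decrease $H$, and $U$ grows by $h^2Q$. ∎

## Appendix E: Proof of Theorem 2

*1) The matrix.* Split the indices into $4Lm$ groups of size $L+1$, with indicator vectors $\mathbf 1_k$. Say that a packet *meets* a group if $x_c$ is nonzero on it. Call a list of $m$ packets *triangular* if each meets a group that no earlier one meets.

A packet has at most $L$ nonzero entries, so its restriction to a group that it meets is not a multiple of $\mathbf 1_k$. Hence the vectors $x_c$ of a triangular list are independent modulo the span of the $\mathbf 1_k$.

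Choose $\Phi_0$ generic among the $m\times n$ matrices that annihilate all $\mathbf 1_k$. It maps each of the finitely many triangular lists to a basis. Let $\Phi=\Phi_0+t\Psi$, with $\Psi$ in general position. For all small $t>0$, the matrix $\Phi$ is in general position, since its maximal minors are nonzero polynomials in $t$. It also maps triangular lists to bases with uniformly bounded inverses, and $\|\Phi\mathbf 1_k\|=O(t)$. We fix $t$ sufficiently small. The choice will not depend on the costs.

*2) Few groups are recovered.* Fix any vector $x^0$. Let $\mathcal G$ be the set of groups $k$ on which $x^0$ vanishes and for which both $x^0+\mathbf 1_k$ and $x^0-\mathbf 1_k$ are recovered. We claim that $|\mathcal G|<Lm$.

Suppose not. Let $\rho^{k\pm}$ be minimizers for these signals, and let $\bar\rho$ be the average of all of them. Then $\sum_c\bar\rho_cx_c=x^0$. The vector represented by $\rho^{k+}$ has unit entries on group $k$. So each group in $\mathcal G$ is met by a packet with $\bar\rho_c\ge c_0$, where $c_0>0$ depends only on $m$ and $L$. A packet meets at most $L$ groups, so we can greedily choose a triangular list of such packets.

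Let $k\in\mathcal G$ maximize the combined cost of $\rho^{k+}$ and $\rho^{k-}$. Expand $\Phi\mathbf 1_k=\sum_c\tau_cv_c$ in the chosen list. Then $\|\tau\|=O(t)$. So $\bar\rho\pm\tau$ are nonnegative, and they are feasible for the measurements of $x^0\pm\mathbf 1_k$.

Their combined cost is twice the cost of $\bar\rho$, which is at most the combined cost of $\rho^{k+}$ and $\rho^{k-}$. Both are therefore minimizers. But they represent vectors within $O(t)$ of $x^0$, which contradicts $k\in\mathcal G$.

*3) The failure probability.* Call a group *complete* if $x$ equals $\mathbf 1_k$ or $-\mathbf 1_k$ on it. Groups are complete independently, with probability $2(p/2)^{L+1}$. The expected number of complete groups is of order $K^{L+1}/m^L\to\infty$. So with probability $1-o(1)$ there is a complete group, and $x$ has at most $m$ nonzero entries.

Obtain $x^0$ by erasing a uniformly chosen complete group. Given $x^0$, the erased group is uniform over the at least $3Lm$ groups on which $x^0$ vanishes, and its sign is uniform. By the claim, recovery fails with conditional probability at least $\frac12\cdot\frac23$. ∎

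## Appendix F: Proof of Proposition 4

Condition on identical outcomes so far in the two runs. Their states agree, and their vectors $z$ differ by $Ar$. By (22), $\|Ar\|^2\le2\|r\|^2/\sigma^2$.

The Kullback–Leibler divergence between coins with biases $p_1$ and $p_2$ is at most $(p_1-p_2)^2/(p_2(1-p_2))$. The signs (8) therefore contribute at most $Ch^2\|Ar\|^2$ per iteration.

A probability in (13) lies in $[h^2wF/2,\,1/2]$. Between the two runs it differs by at most $h^2w\,2^{j-1}|\langle u_c,Ar\rangle|$. Since $F\ge2^j$, this coin contributes at most $h^2w\,2^j\langle u_c,Ar\rangle^2$. By (11), $\sum_B2^jw\le e^{1/2}\nu_c$. By (6), all insertions of an iteration together contribute at most $Ch^2\|Ar\|^2$.

The chain rule and (18) bound the total divergence by $C\|r\|^2/\sigma^2$. Pinsker's inequality completes the proof. ∎
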